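# How Often and When to Re-solve a Network Revenue Management Problem with Time-Varying Demand and Prices

Claude

*Autonomous unpublished manuscript*

We study network revenue management with Poisson demand whose bounded rates and prices may vary arbitrarily over time. The model covers admission control and, if the seller may refuse a sale, pricing and assortment control. With demand and capacity scaled by $k$, we prove without any nondegeneracy condition that the optimal revenue is $k\Phi-\gamma\sqrt k+o(\sqrt k)$. Here $\Phi$ is the fluid value, and $\gamma$ is the value of a Brownian problem in which the bid price is a martingale confined to an expanding family of convex sets. The times at which these sets grow determine when the sales plan must be revised. If sales fluctuate in every resource direction throughout the horizon, any policy that is optimal to within $o(\sqrt k)$ must, with positive probability, revise its plan near each growth time. Conversely, for admission control, or whenever the fluid optimum is unique, it suffices to re-solve just before the growth times and just before the end. When both conditions hold and there are $n$ growth times, the least number of revisions is $n$ or $n+1$, and no bounded number suffices if $n$ is infinite. For admission control with such fluctuations, the hindsight optimum is attainable on the diffusion scale exactly when $n=0$. In a two-class example, an arbitrarily small discount rate changes $n$ from zero to infinity, and $\gamma$ is given by an inverse first-passage problem.

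*Key words:* revenue management; re-solving; diffusion limit; bid prices; martingale duality; inverse first-passage problem

## 1. Introduction.

This paper determines how often, and at what times, a seller must revise its plan in order to manage a large network of perishable resources almost optimally. Customers of several classes arrive at random during a finite horizon. Each sale uses a fixed bundle of resources and cannot be undone. Demand rates and prices may change with time, as they do under advance-purchase deadlines, fare schedules or discounting.

We multiply demand and capacity by a factor $k$. Following a solution of the fluid model loses $O(\sqrt k)$ in revenue. A policy is *optimal on the diffusion scale* if it comes within $o(\sqrt k)$ of the best policy. For admission control with constant rates and prices, Reiman and Wang [17] proved that one re-solve near the end of the horizon achieves this. Their policy even comes within $o(\sqrt k)$ of the hindsight optimum.

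Their argument works because a correction costs no more late in the horizon than it does early. With time-varying data, a cheap correction may expire or become dearer. The seller must then act while an amount of order $\sqrt k$ of the demand is still uncertain.

We measure this loss of flexibility by an increasing family of convex sets $F(t)$, computed from the fluid model alone. Roughly, $F(t)$ consists of the shadow prices that support the optimal fluid plans from time $t$ onward. A *growth time* is a time near which $F$ is not constant. Our results, all for Poisson demand, are as follows.

(i) The optimal revenue is $k\Phi-\gamma\sqrt k+o(\sqrt k)$. The constant $\gamma$ is the largest covariance between the limiting demand noise and a martingale that stays in $F(t)$, minimized over adaptive choices among optimal fluid plans (Theorem 4.1). No continuity in time, uniqueness or nondegeneracy is required.

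(ii) For admission control, or when the fluid optimum is unique, it suffices to re-solve at preset times just before the growth times and just before the end (Theorem 5.1).

(iii) If the sales noise has full rank on every time interval, the growth times cannot be skipped. This holds even for a seller who watches sales continuously and triggers revisions at arbitrary stopping times (Theorem 5.2). When (ii) also applies, the necessary number of revisions is determined to within one.

(iv) For admission control with full-rank noise, the hindsight optimum is attainable on the diffusion scale if and only if there is no growth time (Theorem 5.3).

The single re-solve of [17] thus corresponds to the case with no growth time, and this case is fragile. If revenue in the two-class example of [17, §3.2] is discounted at a small positive rate, the gap to hindsight becomes $\Theta(\sqrt k)$ and no bounded number of revisions is enough.

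We count changes of the sales plan, however they are computed. We give no rate for the $o(\sqrt k)$ terms and make no claim about computational complexity. Unlike [17], we do not treat non-Poisson arrivals.

Section 2 gives the model and related work. Section 3 introduces the limit problem and bounds the loss of every policy, and §4 constructs a policy that meets the bound. Section 5 treats the number and timing of revisions, and §6 works out examples. Technical lemmas are proved in the appendix.

## 2. Model formulation and previous work.

### 2.1. Notation, model, and reviews.

There are $J$ classes and $L$ resources. A sale to class $j$ consumes $A_j$, the $j$th column of a nonzero, nonnegative matrix $A$. Let $a_{\min}$ and $a_{\max}$ be its smallest and largest positive entries. The $k$th problem has horizon $[0,1]$ and capacity vector $kC$, with $C>0$. We write $|\cdot|$ for the Euclidean norm and $|\cdot|_1$ for the $\ell_1$ norm.

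We use the intensity formulation of Gallego and van Ryzin [11]. At time $t$ the seller chooses $x\in X(t)\subset[0,\bar\lambda]^J$. Class $j$ sales then occur at rate $kx_j$, and revenue accrues at expected rate $kR(t,x)$. The following assumption is in force throughout.

**Assumption 2.1.** *Each $X(t)$ is nonempty, compact and convex, and $R(t,\cdot)$ is concave and upper semicontinuous. The graph of $X$ is Borel, and $R$ is bounded and Borel. There is a constant $\bar r$ such that, whenever $x\in X(t)$ and $0\le x'\le x$,*
$$x'\in X(t)\qquad\text{and}\qquad R(t,x')\ge R(t,x)-\bar r\,|x-x'|_1. \tag{1}$$

Condition (1) says that a sale can be refused at a cost of at most $\bar r$.

The *quantity-based model* has $X(t)=\prod_j[0,\lambda_j(t)]$ and $R(t,x)=\sum_jr_j(t)x_j$, with bounded, nonnegative Borel rates $\lambda_j$ and prices $r_j$. Here $x_j/\lambda_j(t)$ is the probability of accepting a class $j$ request. For pricing or assortment control, $X(t)$ consists of the sales rates obtainable by randomizing over offers and refusals, and $R(t,x)$ is the best revenue rate consistent with $x$.

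A *plan* is a Borel function $x$ with $x(t)\in X(t)$. Put
$$z^x(t)=\int_0^tx(s)\,ds,\qquad \rho(x)=\int_0^1R(t,x(t))\,dt .$$

A *policy* chooses $x^k(t)\in X(t)$ as a function of earlier sales and an independent random seed. Rejected Poisson requests say nothing about the future, and can be simulated from the seed. With $z^k=z^{x^k}$, cumulative sales are $S_j(t)=N_j(kz^k_j(t))$, where the $N_j$ are independent unit Poisson processes [9, Chapter 6]. The policy must satisfy $AS(1)\le kC$. Its expected revenue is $kE[\rho(x^k)]$, and $V^k$ denotes the supremum over policies.

Let $\mathcal H_t$ be generated by the seed and the sales up to time $t$. The scaled noise
$$Y(t)=A\big(S(t)-kz^k(t)\big)/\sqrt k$$
is an $\mathcal H_t$-martingale.

A *review policy* has finitely many stopping times in $(0,1]$, called *reviews*. At time $0$ and at each review it selects a plan, using all available information, and follows that plan until the next review. The only other change is that a class closes automatically once the remaining capacity cannot serve it. The policy of [17] makes at most one review. Closing a class because it has reached a booking limit also counts as a review.

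In the quantity-based model, the *hindsight optimum* $\bar V^k$ is the expected value of the linear program that selects among all realized requests. Clearly $\bar V^k\ge V^k$.

### 2.2. Previous work.

**2.2.1. Re-solving.** Gallego and van Ryzin [11] bound the loss of fluid policies by $O(\sqrt k)$. The question of when to re-solve was raised by Secomandi [19] and taken up in [17]. For stationary data, bounded loss was later obtained by Jasin and Kumar [13] under nondegeneracy, and by Bumpensanti and Wang [7] and Vera and Banerjee [20] without it. Li, Wang and Zhang [14] bound the loss for a given number of solves, and Li and Zhang [16] replace the solves by a gradient step in each period. Atar and Reiman [5] give a diffusion analysis of dynamic pricing. Where they apply, the bounded-loss results are finer than $o(\sqrt k)$. Theorem 5.3 identifies when no guarantee of that kind against hindsight is possible.

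**2.2.2. Time-varying demand.** For one resource and classes that arrive in sequence, Brumelle and McGill [6] characterize the optimal protection levels. The discrete step in our proof of Proposition 6.1 uses conditions of their type. Arlotto et al. [3] obtain constant optimality gaps with protection levels for online selection when types disappear. Our results cover general networks with prices that may change continuously, and they include a necessary condition on the times of revision.

**2.2.3. Martingales and Gaussian approximations.** Martingale multipliers go back to Rockafellar and Wets [18]. Akan and Ata [1] and Ata and Akan [4] showed that optimal bid prices form a martingale. What we add is the deterministic family of sets that confines this martingale in the limit, and its relation to re-solving.

Yan, Wang and Ying [21] correct a unique fluid solution by a Gaussian stochastic program, for restless bandits with a fixed number of periods. Our policy has a similar form, and is also related to the discrete-review method of Harrison [12]. For stationary logit choice, Li, Wang and Zhang [15] give a Gaussian benchmark accurate to $O(1)$. They also show that tied fluid solutions can differ in revenue by order $\sqrt k$, which is the reason for the infimum in (7) below.

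## 3. The asymptotic framework.

The fluid value is
$$\Phi=\max\{\rho(x):Az^x(1)\le C\}.$$
The maximum is attained, because plans form a weakly compact convex subset of $L^2$ on which $\rho$ is concave and weakly upper semicontinuous. We call the maximizers *optimal plans*.

The scaled loss of a policy is $\mathcal L^k=\sqrt k\,(\Phi-E[\rho(x^k)])$. A sequence of policies is *optimal on the fluid scale* if $E[\rho(x^k)]\to\Phi$. It is *optimal on the diffusion scale* if its revenue is $V^k-o(\sqrt k)$. All arguments below also apply along subsequences of $k$.

We use two standard facts. The first is the minimax theorem [10]: $\max_a\inf_b f=\inf_b\max_a f$ if $a$ ranges over a compact convex set, $b$ ranges over a convex set, and $f$ is concave and upper semicontinuous in $a$ and convex in $b$.

The second concerns the quantile coupling of a Poisson variable $\xi$ of mean $kw$ with a standard normal variable $G$:
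$$\sup_{0\le w\le\bar\lambda}E\Big[\Big(\frac{\xi-kw}{\sqrt k}-\sqrt w\,G\Big)^2\Big]\to0\quad\text{as }k\to\infty. \tag{2}$$
This holds because convergence in distribution, together with convergence of second moments, implies $L^2$ convergence of quantile functions. Given $\xi$, one can generate $G$ with an independent uniform variable.

### 3.1. The fluid problem and its growth times.

Let $K=1+\bar r/a_{\min}$, $Q=[0,K]^L$ and $K_1=K\sqrt L$. The penalized value of a plan $x$ when an additional amount $y\in\mathbb R^L$ is consumed is
$$\Psi(x,y)=\rho(x)-K\big|(Az^x(1)+y-C)^+\big|_1=\min_{\mu\in Q}\big\{\rho(x)-\mu\cdot(Az^x(1)+y-C)\big\}. \tag{3}$$
It is jointly concave, and $K_1$-Lipschitz in $y$.

For $t\in[0,1]$, let $D(t)$ be the set of $\mu\in Q$ such that every optimal plan $x$ satisfies
$$\mu\cdot(C-Az^x(1))=0\quad\text{and}\quad x\text{ maximizes }\int_t^1\big[R(s,x(s))-\mu\cdot Ax(s)\big]ds\text{ over all plans}. \tag{4}$$
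Since plans can be spliced, $x$ then also maximizes the integral over any measurable subset of $(t,1)$. Hence $D$ is nondecreasing, and $D(t)=\bigcap_{s>t}D(s)$ for $t<1$.

Let $h_t(u)=\max_{\mu\in D(t)}\mu\cdot u$. Part (b) of the next lemma shows that $h_t(u)$ is the marginal cost of giving up capacity $u$ at time $t$.

**Lemma 3.1.** *(a) $\Psi(x,0)\le\Phi$, with equality exactly for optimal plans. For policies that are optimal on the fluid scale, the uniform distance from $z^k$ to the compact set $\{z^x:x\text{ optimal}\}$ tends to zero in probability.*

*(b) Each $D(t)$ is nonempty, compact and convex. There is an optimal plan $x^\circ$ with the following property. If $x[t,y]$ maximizes $\Psi(\cdot,y)$ among plans equal to $x^\circ$ on $[0,t)$, then*
$$\lim_{\epsilon\downarrow0}\frac{\Phi-\Psi(x[t,\epsilon u],\epsilon u)}{\epsilon}=h_t(u). \tag{5}$$
*The convergence is uniform for bounded $u$, and the quotient is at most $K_1|u|$ in absolute value.*

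The proof is in the appendix.

Write $z^\circ=z^{x^\circ}$, and fix $\mu^\circ$ in the relative interior of $D(0)$. Define
$$F(t)=\text{the smallest face of }D(t)\text{ containing }D(0),\qquad f_t(y)=\max_{\mu\in F(t)}(\mu-\mu^\circ)\cdot y. \tag{6}$$
Equivalently, $F(t)$ is the face of $D(t)$ that has $\mu^\circ$ in its relative interior. These sets are compact, convex and nondecreasing. Each $f_t$ is nonnegative, sublinear and $K_1$-Lipschitz. Because $\mu^\circ$ is a relative interior point, $f_t(-y)$ is at most a constant multiple of $f_t(y)$ for each fixed $t$.

**Definition 3.1.** A time $\theta\in(0,1)$ is a *growth time* if $F$ is not constant on any neighborhood of $\theta$. The set of growth times is denoted by $\mathcal T$.

### 3.2. The Brownian problem.

A *fluid strategy* $\pi$ consists of:

- a filtration $(\mathcal F_t)$ and a $J$-dimensional standard $\mathcal F_t$-Brownian motion $B$;
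- a grid $0=t_0<\dots<t_n=1$;
- a random optimal plan $x$, taking finitely many values, whose restriction to each cell $[t_i,t_{i+1})$ is $\mathcal F_{t_i}$-measurable.

Its noise is $Z(t)=\sum_jA_j\int_0^t\sqrt{x_j(s)}\,dB_j(s)$. A *bid price* for $\pi$ is an $\mathcal F_1$-measurable random vector $\mu\in Q$ such that, for each $t\in[0,1]$,
$$\mu(t):=E[\mu\mid\mathcal F_t]\in D(t)\quad\text{a.s.}$$
Each of these constraints is convex and weakly closed in $L^2$, so the bid prices form a weakly compact set. Define
$$\operatorname{val}(\pi)=\max_{\mu}E[\mu\cdot Z(1)],\qquad \gamma=\inf_\pi\operatorname{val}(\pi). \tag{7}$$

A random vector in a compact convex set whose mean lies in a face lies in that face almost surely. Consequently,
$$\mu(0)\in D(0)\text{ and }\mu(t)\in D(t)\text{ a.s.}\quad\Longrightarrow\quad\mu(t)\in F(t)\text{ a.s.} \tag{8}$$
This is why $F$, rather than $D$, governs the problem.

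Let $\pi^\circ$ be the strategy that uses the deterministic plan $x^\circ$ and the filtration of $B$, and let $Z^\circ$ be its noise. The next two assumptions are imposed only where stated.

**Assumption 3.1 (neutral ties).** *For every optimal plan $x$ and almost every $t$, if $x_j(t)\ne x^\circ_j(t)$, then $\mu\cdot A_j$ is the same for all $\mu\in F(t)$.*

**Assumption 3.2 (full-rank noise).** *For every optimal plan $x$ and all $s<t$, the matrix $A\operatorname{diag}(z^x(t)-z^x(s))A^{\top}$ is nonsingular.*

Assumption 3.2 holds, for example, if each resource has a full-fare class that uses no other resource and is sold at a positive rate at almost all times by every optimal plan.

**Lemma 3.2.** *Assumption 3.1 holds in every quantity-based model, and in every model with a unique optimal plan. Under this assumption, $\gamma=\operatorname{val}(\pi^\circ)$.*

The proof is in the appendix.

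### 3.3. A lower bound on the loss of any policy.

The next lemma places an arbitrary policy inside the Brownian problem. Its proof lets the Brownian seller look slightly ahead in each Poisson process, which barely changes the total noise.

**Lemma 3.3.** *Consider policies that are optimal on the fluid scale, and let $\epsilon>0$. For all large $k$, the $k$th policy can be realized on the probability space of a fluid strategy in such a way that*
$$\mathcal H_{t_{i+1}}\subset\mathcal F_{t_i}\quad(0\le i<n),\qquad \sup_tE|Y(t)-Z(t)|\le\epsilon. \tag{9}$$

The proof is in the appendix.

For a given policy, define
$$U(t)=\sqrt k\,A\big(z^k(t)-z^\circ(t)\big),$$
$$c(s,t)=\sqrt k\int_s^t\Big\{\big[R(a,x^\circ(a))-\mu^\circ\cdot Ax^\circ(a)\big]-\big[R(a,x^k(a))-\mu^\circ\cdot Ax^k(a)\big]\Big\}\,da,$$
$$\ell(t)=c(t,1)-\mu^\circ\cdot\big(U(1)+Y(1)\big).$$
Thus $U$ is the deliberate departure from the fluid plan, $c\ge0$ is its cost, and $\ell(t)$ is the loss incurred after time $t$. We have $\mathcal L^k=E[\ell(0)]$.

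By (4), on every sample path,
$$c(s,t)\ge-(\mu-\mu^\circ)\cdot\big(U(t)-U(s)\big)\qquad\text{for }\mu\in D(s). \tag{10}$$
For $\mu\in D(1)$ we have $\mu\cdot(U(1)+Y(1))=\mu\cdot(AS(1)-kC)/\sqrt k\le0$. Therefore
$$\ell(1)\ge(\mu-\mu^\circ)\cdot\big(U(1)+Y(1)\big)\qquad\text{for }\mu\in D(1). \tag{11}$$
Apply (10) on $(t,1)$, add (11), and maximize over $\mu\in F(t)$. This gives
$$\ell(t)\ge f_t\big(U(t)+Y(1)\big)\ge0. \tag{12}$$

Let $\kappa=K_1(\bar\lambda\sum_j|A_j|^2)^{1/2}$. For every $v$, this constant bounds both $K_1E[\,|Y(1)-Y(v)|\mid\mathcal H_v]$ and $K_1E[\,|Z(1)-Z(v)|\mid\mathcal F_v]$.

**Theorem 3.1.** *For policies that are optimal on the fluid scale, $\liminf_k\mathcal L^k\ge\gamma$. More generally, for any $v\in[0,1]$ and any events $\mathcal E^k\in\mathcal H_v$,*
$$\liminf_{k\to\infty}\Big\{\mathcal L^k-E\Big[\Big(\ell(v)-f_v\big(U(v)+Y(v)\big)-\kappa\Big)1_{\mathcal E^k}\Big]\Big\}\ge\gamma. \tag{13}$$

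**Proof.** The first claim is the case $\mathcal E^k=\varnothing$. Write $\mathcal E=\mathcal E^k$. Realize the policy as in Lemma 3.3, let $\mu$ be a maximizing bid price for that strategy, and put $\nu=\mu-\mu^\circ$. Then $E[\nu\cdot Z(1)]\ge\gamma$.

Let $s<t$ and $\mathcal A\in\mathcal H_s$, and split $(s,t)$ at the grid points. On a piece $(a,a')$, both $1_{\mathcal A}$ and $U(a')-U(a)$ are $\mathcal F_a$-measurable, by (9). Apply (10) on this piece with $\mu(a)$, take expectations, and sum over the pieces:
$$E[c(s,t)1_{\mathcal A}]\ge-E\big[\nu\cdot(U(t)-U(s))1_{\mathcal A}\big].$$
Together with (11), this yields
$$E\big[c(0,v)+\ell(v)1_{\mathcal E^c}\big]\ge E[\nu\cdot Y(1)1_{\mathcal E^c}]-E[\nu\cdot U(v)1_{\mathcal E}].$$
By (8) and $\mathcal H_v\subset\mathcal F_v$,
$$E\big[f_v(U(v)+Y(v))1_{\mathcal E}\big]\ge E\big[\nu\cdot(U(v)+Y(v))1_{\mathcal E}\big].$$
Finally,
$$\kappa P(\mathcal E)\ge E\big[\nu\cdot(Z(1)-Z(v))1_{\mathcal E}\big].$$
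The left sides of the last three inequalities sum to the expression in braces in (13). By (9), the right sides sum to at least $E[\nu\cdot Z(1)]-2K_1\epsilon$. Since $\epsilon$ is arbitrary, (13) follows. □

## 4. An asymptotically optimal policy.

### 4.1. Policy description.

We first convert the Brownian problem into finitely many adjustments. Call a set $I\subset(0,1)$ *sufficient* if the constraints $\mu(t)\in D(t)$ for $t\in I\cup\{0,1\}$ imply all the others. The set $(0,1)$ is trivially sufficient.

**Lemma 4.1.** *Let $\pi$ be a fluid strategy, let $I$ be sufficient, and let $\epsilon>0$. There are times $0=s_0<\dots<s_m=1$, with $s_1,\dots,s_{m-1}\in I$, and $\mathcal F_{s_i}$-measurable vectors $u_i$, taking finitely many values for $i<m$, such that*
$$\sum_{i=0}^mu_i=Z(1),\qquad\sum_{i=0}^mE[h_{s_i}(u_i)]\le\operatorname{val}(\pi)+\epsilon. \tag{14}$$
*Any such times will do if the constraints at those times alone keep $E[\mu\cdot Z(1)]$ below $\operatorname{val}(\pi)+\epsilon/2$.*

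The proof is in the appendix. One may read $u_i$ as the capacity that the seller frees at time $s_i$ to accommodate the noise.

Merge the times $s_i$ into the grid of $\pi$, and set $u_i=0$ at the other grid times. Call the result $t_0,\dots,t_n$. With $\Delta_{ij}=z^x_j(t_{i+1})-z^x_j(t_i)$, we can write
$$Z(1)=\sum_{i,j}A_j\sqrt{\Delta_{ij}}\,G_{ij}.$$
Here $(G_{ij})_j$ is an $\mathcal F_{t_{i+1}}$-measurable standard normal vector independent of $\mathcal F_{t_i}$. When $\Delta_{ij}=0$, take $G_{ij}$ to be the normalized increment of $B_j$.

Fix $\eta\in(0,1)$ and put $\epsilon_k=(n+1)/(\eta\sqrt k)$. The policy reviews at $t_1,\dots,t_{n-1}$ and has three elements.

(i) **Adjustment.** At $t_i$, draw $u_i$ and the next piece of $x$ from their conditional law under $\pi$, given the earlier pieces, adjustments and normal vectors.

(ii) **Re-solving.** Solve the fluid problem for $x[t_i,\epsilon_ku_i]$. Until $t_{i+1}$, attempt sales according to
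$$\hat x=(1-\eta)x+\frac{\eta}{n+1}\sum_{m=0}^nx[t_m,\epsilon_ku_m]. \tag{15}$$
The terms with $m>i$ equal $x^\circ$ on this cell, so $\hat x$ is known there. An attempt is blocked if capacity is lacking.

(iii) **Observation.** Given the past, the number of class $j$ attempts in the cell is Poisson with a known mean. Count these attempts, simulating the blocked ones, and generate $G_{ij}$ from the count by the quantile coupling.

### 4.2. Asymptotic properties of the policy.

**Theorem 4.1.** *Under Assumption 2.1 alone,*
$$V^k=k\Phi-\gamma\sqrt k+o(\sqrt k).$$
*The policy of §4.1 satisfies $\limsup_k\mathcal L^k\le\operatorname{val}(\pi)+\epsilon+O(\sqrt\eta)$, where the implied constant depends only on the model.*

**Proof.** Step (iii) produces exactly standard normal vectors that are independent of the past. So, for every $k$, the pieces of $x$, the $u_i$ and the $G_{ij}$ have the same joint law as under $\pi$. We use them to define $Z(1)$ and $u_n$ in the $k$th problem.

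Let $\hat S$ be the vector of total attempts, and let $\hat Y=A(\hat S-kz^{\hat x}(1))/\sqrt k$. If resource $l$ ever blocks an attempt, less than $a_{\max}$ of it remains at the end. It therefore blocks at most $((A\hat S-kC)_l^++a_{\max})/a_{\min}$ attempts. By (1), the expected revenue is at least
$$kE\big[\Psi(\hat x,\hat Y/\sqrt k)\big]-O(1).$$

The integral of $\hat x_j$ over cell $i$ differs from $\Delta_{ij}$ by at most $\eta\bar\lambda(t_{i+1}-t_i)$. By (2), the orthogonality of martingale increments, and the inequality $(\sqrt a-\sqrt b)^2\le|a-b|$,
$$\limsup_kE|\hat Y-Z(1)|=O(\sqrt\eta).$$

The concavity of $\Psi$, together with $\Psi(x,0)=\Phi$ and $\sum_iu_i=Z(1)$, gives
$$\sqrt k\,\Big(\Phi-\Psi\big(\hat x,Z(1)/\sqrt k\big)\Big)\le\sum_{i=0}^n\frac{\Phi-\Psi(x[t_i,\epsilon_ku_i],\epsilon_ku_i)}{\epsilon_k}.$$
By (5) and dominated convergence, the mean of the right side tends to $\sum_iE[h_{t_i}(u_i)]$. The bound on $\mathcal L^k$ now follows from (14) and the Lipschitz property of $\Psi$.

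Since $\pi$, $\epsilon$ and $\eta$ are arbitrary, $V^k\ge k\Phi-\gamma\sqrt k-o(\sqrt k)$. Also $V^k\le k\Phi$, by (12). Policies within one unit of $V^k$ are therefore optimal on the fluid scale, and Theorem 3.1 gives the matching upper bound. □

## 5. The number and timing of reviews.

### 5.1. Reviews just before the growth times are sufficient.

**Theorem 5.1.** *Under Assumption 3.1, there are numbers $\delta_k\to0$ and review policies, optimal on the diffusion scale, whose reviews occur at preset times in*
$$\bigcup_{\theta\in\mathcal T\cup\{1\}}(\theta-\delta_k,\theta).$$
*If $\mathcal T$ is finite, at most one review is needed for each $\theta\in\mathcal T\cup\{1\}$.*

**Proof.** Fix $\delta>0$, and let $I=(0,1)\cap\bigcup_{\theta\in\mathcal T\cup\{1\}}(\theta-\delta,\theta)$. We claim that $I$ is sufficient.

Suppose the constraints hold on $I\cup\{0,1\}$, and take $t\in(0,1)\setminus I$. There is a first point $\theta>t$ of $\mathcal T\cup\{1\}$, and $F$ equals a constant set $F^*$ on $(t,\theta)$. This interval contains some $t'\in I$. By (8), $\mu(t')\in F^*$. By convexity,
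$$\mu(t)=E[\mu(t')\mid\mathcal F_t]\in F^*\subset\bigcap_{s>t}D(s)=D(t).$$
This proves the claim.

Apply Lemma 4.1 to $\pi^\circ$ and $I$. Suppose that $\mathcal T$ is finite and $\delta$ is smaller than the gaps in $\mathcal T\cup\{0,1\}$. Then $F$ is constant on each $(\theta-\delta,\theta)$. By the argument just given, the last selected constraint in such an interval implies the earlier ones in it, which can be dropped.

The strategy $\pi^\circ$ needs no interior grid points, so the policy reviews only at the selected times. By Theorem 4.1 and Lemma 3.2, its limiting loss is at most $\gamma+\epsilon+O(\sqrt\eta)$. Now let $\epsilon$, $\eta$ and $\delta$ tend to zero slowly enough with $k$. □

### 5.2. Reviews near the growth times are necessary.

**Theorem 5.2.** *Let Assumption 3.2 hold, and let $I_1,\dots,I_n$ be disjoint open subintervals of $(0,1)$, each containing a growth time. Any sequence of review policies that is optimal on the diffusion scale satisfies*
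$$\liminf_{k\to\infty}P(\text{there is a review in every one of }I_1,\dots,I_n)>0 .$$

The idea is that a large fluctuation in a suitable direction is much cheaper to correct before a growth time than after it. Inequality (13) shows that the extra loss from ignoring such a fluctuation cannot be recovered on other sample paths.

**Proof.** Each $I_i$ contains times $s<v<t$ with $F(v)\ne F(t)$. By induction over the intervals, from left to right, it is enough to prove the following for such times:

> If $\mathcal A^k\in\mathcal H_s$ and $\liminf_kP(\mathcal A^k)>0$, then $\liminf_kP(\mathcal A^k\cap\{\text{a review in }(s,t]\})>0$.

Suppose instead that, along a subsequence, $P(\mathcal A^k)\ge2p>0$ while the second probability tends to zero. We drop the superscript $k$ from events.

*Step 1: the policy follows a fixed plan.* By Assumption 3.2 and compactness, every optimal plan uses at least a fixed positive amount of each resource after time $t$. By Lemma 3.1(a), the probability that some class closes for lack of capacity by time $t$ tends to zero. Let $\mathcal O$ be the event that there is no such closure and no review in $(s,t]$. Then $P(\mathcal A\setminus\mathcal O)\to0$.

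Let $\tilde x$ be the plan in force at time $s$. Let $\tilde U$ and $\tilde Y$ be the processes that would result from following $\tilde x$ after $s$, regardless of capacity and with the same Poisson processes. The path $\tilde U$ is $\mathcal H_s$-measurable. On $\mathcal O$, these processes agree with $U$ and $Y$ up to time $t$.

*Step 2: the state is bounded with positive probability.* We have $\ell(t)\le\ell(v)\le\ell(0)$ and $E[\ell(0)]\to\gamma$. By (12) and the properties listed after (6), both $f_t(-U(t)-Y(s))$ and $f_v(U(v)+Y(s))$ have bounded means. By Assumption 3.2 and Lemma 3.1(a), the smallest eigenvalue of $A\operatorname{diag}(z^k(v)-z^k(s))A^\top$ exceeds a fixed positive constant with probability tending to one.

Let $\mathcal A'\in\mathcal H_s$ be the part of $\mathcal A$ on which
$$f_t\big(-\tilde U(t)-Y(s)\big)+f_v\big(\tilde U(v)+Y(s)\big)\le M \tag{16}$$
and all eigenvalues of $A\operatorname{diag}(\int_s^v\tilde x)A^\top$ are at least $1/M$. By the preceding paragraph and Step 1, we can fix $M$ so that $P(\mathcal A')\ge p$ for large $k$.

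*Step 3: a costly fluctuation has positive probability.* Since $F(v)\subsetneq F(t)$, there is a vector $d$ with $f_t(d)-f_v(d)=1$. Put $\beta=M+2K_1+2\kappa+1$ and
$$\mathcal E=\mathcal A'\cap\big\{|Y(v)-Y(s)-\beta d|\le1\big\}\in\mathcal H_v .$$
Replacing $Y$ by $\tilde Y$ changes the probability of this event by $o(1)$. Given $\mathcal H_s$, the vector $\tilde Y(v)-\tilde Y(s)$ is a linear combination of independent centered Poisson variables. On $\mathcal A'$ its covariance is bounded and uniformly nonsingular. By (2), $\liminf_kP(\mathcal E)>0$.

*Step 4: contradiction.* On $\mathcal E\cap\mathcal O$, sublinearity and (12) give
$$f_v\big(U(v)+Y(v)\big)\le\beta f_v(d)+f_v\big(U(v)+Y(s)\big)+K_1,$$
$$\ell(v)\ge f_t\big(U(t)+Y(1)\big)\ge\beta f_t(d)-f_t\big(-U(t)-Y(s)\big)-K_1-K_1|Y(1)-Y(v)| .$$
On every path, (12) also gives $\ell(v)\ge f_v(U(v)+Y(v))-K_1|Y(1)-Y(v)|$. Using (16), we obtain on all of $\mathcal E$
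$$\ell(v)-f_v\big(U(v)+Y(v)\big)\ge(2\kappa+1)1_{\mathcal O}-K_1|Y(1)-Y(v)| .$$
The expectation in (13) is therefore at least $P(\mathcal E)-o(1)$. Theorem 3.1 now gives $\liminf_k\mathcal L^k>\gamma$. But Theorem 4.1 and optimality on the diffusion scale give $\mathcal L^k\to\gamma$, a contradiction. □

Combining the two theorems gives our main result.

**Corollary 5.1.** *Let Assumption 3.2 hold. For every integer $m<|\mathcal T|$ there is $\delta>0$ such that, for all large $k$, every policy with at most $m$ reviews earns at most $V^k-\delta\sqrt k$. In particular, if $\mathcal T$ is infinite, no bounded number of reviews achieves optimality on the diffusion scale. If $\mathcal T$ is finite and Assumption 3.1 also holds, the least number that does so is $|\mathcal T|$ or $|\mathcal T|+1$.*

**Proof.** If there were no such $\delta$, some policies with at most $m$ reviews would be optimal on the diffusion scale along a subsequence. This contradicts Theorem 5.2 with $n=m+1$. Theorem 5.1 supplies the upper bound. □

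### 5.3. The hindsight optimum.

Let $\bar\gamma=E[h_0(Z^\circ(1))]=E[f_0(Z^\circ(1))]$.

**Lemma 5.1.** *In the quantity-based model, $\bar V^k=k\Phi-\bar\gamma\sqrt k+o(\sqrt k)$.*

The proof is in the appendix.

**Theorem 5.3.** *In the quantity-based model, $(\bar V^k-V^k)/\sqrt k\to\gamma-\bar\gamma$. If $\mathcal T=\varnothing$, this limit is zero, and a single review at a time tending to $1$ earns $\bar V^k-o(\sqrt k)$. If $\mathcal T\neq\varnothing$ and Assumption 3.2 holds, the limit is strictly positive.*

**Proof.** The limit follows from Theorem 4.1 and Lemma 5.1, and it is nonnegative. By Lemma 3.2 we may work with $\pi^\circ$. Write $Z=Z^\circ$.

If $\mathcal T=\varnothing$, then $F$ is constant on $(0,1)$. By the right continuity of $D$, it equals $D(0)$ there. Every bid price for $\pi^\circ$ then satisfies $\mu=\lim_{t\uparrow1}\mu(t)\in D(0)$, so $\gamma\le\bar\gamma$. Theorem 5.1 provides the policy.

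Now suppose $\mathcal T\ne\varnothing$. Choose $t<1$ and $\nu'$ with $\mu^\circ+\nu'\in F(t)\setminus D(0)$. There is $\alpha>0$ with $\mu^\circ-\alpha\nu'\in F(t)$, and there is $d$ with $\nu'\cdot d-f_0(d)=1$. Let $\bar\nu$ be a measurable maximizer of $\nu\cdot Z(1)$ over $\nu\in D(0)-\mu^\circ$. Put
$$\mathcal E=\{|Z(1)-Z(t)-\beta d|\le1\},\qquad p=P(\mathcal E),\qquad q=\frac{p}{\alpha(1-p)} .$$
Assumption 3.2 gives $p>0$, and $p\to0$ as $\beta\to\infty$. For large $\beta$, define
$$\nu=\nu'1_{\mathcal E}+\big[(1-q)\bar\nu-q\alpha\nu'\big]1_{\mathcal E^c}.$$
Then $\mu^\circ+\nu\in F(t)$. Since $\mathcal E$ is independent of $\mathcal F_t$,
$$E[\nu\mid\mathcal F_t]=(1-q)E[\bar\nu1_{\mathcal E^c}\mid\mathcal F_t]\in D(0)-\mu^\circ .$$
So $\mu^\circ+\nu$ is a bid price, and
$$\gamma-\bar\gamma\ge E\big[(\nu'\cdot Z(1)-f_0(Z(1)))1_{\mathcal E}\big]-qE\big[(f_0(Z(1))+\alpha\nu'\cdot Z(1))1_{\mathcal E^c}\big].$$
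The first term is at least $p(\beta-2K_1-2K_1E|Z(t)|)$. The second is $O(p)$, with a constant that does not depend on $\beta$. The right side is therefore positive for large $\beta$. □

## 6. Examples.

### 6.1. Constant prices and booking deadlines.

Consider a quantity-based network with constant prices and arbitrary rates. Let $d_j=\inf\{t:\int_t^1\lambda_j=0\}$ be the deadline of class $j$.

Any optimal plan remains optimal if its class $j$ sales are spread over time in proportion to $\lambda_j$. So (4) depends on $t$ only through the set $\{j:d_j>t\}$, and every growth time is a deadline. By Theorem 5.1, $J+1$ reviews always suffice. If every deadline equals $1$, then $\mathcal T=\varnothing$. Theorem 5.3 then recovers the conclusion of [17] for Poisson demand, with arbitrary booking curves.

A deadline need not be a growth time. Take one resource used in unit amounts, prices $r_1>\dots>r_J>0$, and rates that are positive up to deadlines $d_J<\dots<d_2<d_1=1$. Suppose the fluid solution accepts part, but not all, of class $m\ge2$. Before $d_m$, we have $F(t)=\{r_m\}$. Afterward $F(t)=[0,r_j]$, where $j$ is the cheapest class still booking. Thus $\mathcal T=\{d_2,\dots,d_m\}$. Assumption 3.2 holds, so the least number of reviews is $m-1$ or $m$.

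### 6.2. Discounting.

Return to the example of [17, §3.2]. One resource is used in unit amounts by two classes with constant rates, and $0<\lambda_1<C<\lambda_1+\lambda_2$. Let the prices be $r_j(t)=r_je^{-\alpha t}$, where $\alpha>0$ and $r_1e^{-\alpha}>r_2>0$.

The unique optimal plan accepts all of class 1, and accepts class 2 until $t_*=(C-\lambda_1)/\lambda_2$. From (4) and (6),
$$F(t)=\{r_2(t_*)\}\quad(t\le t_*),\qquad F(t)=[r_2(t),\,r_1(1)]\quad(t_*<t<1).$$
Hence $\mathcal T=[t_*,1)$ and $\bar\gamma=0$, and Assumption 3.2 holds. However small $\alpha$ is, the gap to hindsight is $\gamma\sqrt k+o(\sqrt k)$ with $\gamma>0$, and no bounded number of reviews is optimal on the diffusion scale.

To compute $\gamma$, put $T=1-t_*$ and
$$\Gamma(s)=\frac{r_2\,(e^{\alpha\min(s,T)}-1)}{r_1-r_2},\qquad s\ge0.$$
This is a continuous, defective distribution function. For a standard Brownian motion $W$, the *inverse first-passage problem* asks for a boundary $b$ such that $\tau=\inf\{s>0:W(s)\ge b(s)\}$ has distribution function $\Gamma$.

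We use the following results of Anulova [2] and Ekström and Janson [8, Theorems 2.5, 5.1 and 8.1]. There is a unique lower semicontinuous solution with $b(0)=0$, and $W(\tau)=b(\tau)$ a.s. on $\{\tau<\infty\}$. Moreover, $\tau$ is the almost sure limit, along a sequence of nested grids, of the discrete passage times whose distribution functions agree with $\Gamma$ at the grid points.

**Proposition 6.1.** *In this example,*
$$\gamma=\alpha r_2\sqrt{\lambda_1}\int_0^Tb(s)\,e^{-\alpha(1-s)}\,ds .$$

**Proof.** Let $W(s)=(Z^\circ(1)-Z^\circ(1-s))/\sqrt{\lambda_1}$ for $s\le T$, and let $\Delta=r_1(1)-r_2(1)$. The bid prices for $\pi^\circ$ are the variables $r_2(1)+\Delta\xi$ with $0\le\xi\le1$ and
$$E[\xi\mid\mathcal F_{1-s}]\ge\Gamma(s)\quad(0\le s\le T),\qquad\text{with equality at }s=T. \tag{17}$$
The objective is $\Delta\sqrt{\lambda_1}\,E[\xi W(T)]$. The variable $\xi^*=1\{\tau\le T\}$ satisfies (17), because $\{\tau\le s\}$ is independent of $\mathcal F_{1-s}$.

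Take a grid $0<s_1<\dots<s_n=T$. Choose real numbers $b_i$ such that $\tau_n=\min\{s_i:W(s_i)\ge b_i\}$ satisfies $P(\tau_n\le s_i)=\Gamma(s_i)$ for all $i$. Put $M_i=\max_{m\ge i}(W(s_m)-b_m)$. Then
$$W(T)=b_n+M_1-\sum_{i<n}(M_i-M_{i+1}),$$
and $M_i-M_{i+1}$ is nonnegative and $\mathcal F_{1-s_i}$-measurable. So every feasible $\xi$ satisfies
$$E[\xi W(T)]\le b_n\Gamma(T)+E[M_1^+]-\sum_{i<n}\Gamma(s_i)E[M_i-M_{i+1}] .$$

The right side equals $E[\xi_nW(T)]$ for $\xi_n=1\{\tau_n\le T\}=1\{M_1\ge0\}$. Indeed, on $\{M_i>M_{i+1}\}$ we have $\xi_n=1\{\tau_n\le s_i\}$, and this indicator is independent of $\mathcal F_{1-s_i}$.

Along the grids above, $\xi_n\to\xi^*$ a.s., so $\xi^*$ is optimal. By optional stopping, $E[\xi^*W(T)]=\int_0^Tb\,d\Gamma$. Finally, $\Delta\,d\Gamma(s)=\alpha r_2e^{-\alpha(1-s)}ds$. □

## Appendix.

**Proof of Lemma 3.1.** (a) For each overloaded resource in turn, scale down the classes that use it until its overload is removed. By (1), this costs at most $\bar r/a_{\min}$ per unit of overload. Hence
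$$\Psi(x,0)\le\Phi-|(Az^x(1)-C)^+|_1,$$
which gives the first claim.

If $\Psi(x^m,0)\to\Phi$, a subsequence of the $x^m$ converges weakly to an optimal plan, and the cumulative paths converge uniformly. For any policy, $|(Az^k(1)-C)^+|\le|Y(1)|/\sqrt k$. Optimality on the fluid scale therefore implies that the nonnegative variable $\Phi-\Psi(x^k,0)$ tends to zero in mean. The second claim follows.

(b) Let $x^1,x^2,\dots$ be $L^2$-dense among the optimal plans, and put $x^\circ=\sum_m2^{-m}x^m$. This plan is optimal. Since $\rho(x^\circ)=\Phi$, concavity forces
$$R(s,x^\circ(s))=\sum_m2^{-m}R(s,x^m(s))\quad\text{for a.e. }s.$$
So if $x^\circ$ satisfies (4), every $x^m$ does. By upper semicontinuity, every optimal plan then does. It thus suffices to check (4) for $x^\circ$.

Let $g(\mu)$ be the maximum of $\rho(x)-\mu\cdot(Az^x(1)-C)$ over plans equal to $x^\circ$ on $[0,t)$. This function is continuous and convex. On $Q$ it satisfies $g\ge\Phi$, with equality exactly on $D(t)$. By (3) and the minimax theorem,
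$$\Psi(x[t,y],y)=\min_{\mu\in Q}\{g(\mu)-\mu\cdot y\}.$$
At $y=0$ the left side is $\Phi$, so $D(t)$ is nonempty, compact and convex. The quotient in (5) equals
$$\max_{\mu\in Q}\big\{\mu\cdot u-(g(\mu)-\Phi)/\epsilon\big\}.$$
It vanishes at $u=0$, is $K_1$-Lipschitz in $u$, and decreases to $h_t(u)$ as $\epsilon\downarrow0$, by the compactness of $Q$. □

**Proof of Lemma 3.2.** The case of a unique optimal plan is immediate. The spaces $\operatorname{span}(F(t)-\mu^\circ)$ increase with $t$, so they change at most $L$ times.

Consider the quantity-based model and an optimal plan $x$. Apply (4) to a countable dense subset of $D(s)$ for each rational $s$. For almost every $t$ with $x_j(t)\ne x_j^\circ(t)$, we obtain $\mu\cdot A_j=r_j(t)$ for all $\mu\in D(s)$ and all rational $s<t$. Except at the finitely many times at which the span changes, $A_j$ is then orthogonal to $F(t)-\mu^\circ$. This is Assumption 3.1.

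Now let the assumption hold, and let $\pi$ be any fluid strategy. Take a maximizing bid price $\mu$ for $\pi^\circ$, constructed from the Brownian motion of $\pi$. It is also a bid price for $\pi$, because future increments of $B$ are independent of $\mathcal F_t$.

On an interval $[s,t]$ where the span is constant, the increment $\zeta$ of $Z-Z^\circ$ is orthogonal to that span and has mean zero. By (8),
$$E[\mu\cdot\zeta]=E[(\mu(t)-\mu^\circ)\cdot\zeta]=0 .$$
Summing over such intervals and using $L^2$ continuity gives $E[\mu\cdot Z(1)]=E[\mu\cdot Z^\circ(1)]$. Hence $\operatorname{val}(\pi)\ge\operatorname{val}(\pi^\circ)$. □

**Proof of Lemma 3.3.** Fix $n$, and put $t_i=i/n$ and $b=\bar\lambda/n$.

*Step 1: nonanticipating rounding.* Let
$$\mathcal S=\{(z^x(t_1),\dots,z^x(t_n)):x\text{ optimal}\}\subset[0,\bar\lambda]^{nJ},$$
with coordinates ordered by time. This set is compact and convex. We construct a Borel map $\Pi:[0,\bar\lambda]^{nJ}\to\mathcal S$ with finite range and two properties:

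- the first $m$ coordinates of $\Pi(y)$ depend only on the first $m$ coordinates of $y$;
- $|\Pi(y)-y|\le n^{-2}$ whenever $y$ is close enough to $\mathcal S$.

On the affine hull of $\mathcal S$, each coordinate is either free or an affine function of the earlier ones. Fix $y^\circ$ in the relative interior of $\mathcal S$. Given $y$, form $(1-\alpha)y+\alpha y^\circ$, round its free coordinates down to multiples of $\beta$, and recompute the other coordinates from the earlier ones. Call the result $y'$.

If $y$ is within $\delta$ of a point $\bar y\in\mathcal S$, then $y'$ is within $O(\delta+\beta)$ of $(1-\alpha)\bar y+\alpha y^\circ$. Around the latter point, $\mathcal S$ contains a relative ball of radius proportional to $\alpha$. Choosing $\alpha$ small, and then $\delta$ and $\beta$ smaller, ensures that $y'\in\mathcal S$ and $|y'-y|\le n^{-2}$.

For general $y$, let $\Pi(y)$ follow $y'$ as long as the initial segment of $y'$ extends to a point of $\mathcal S$. At the first failure, switch to a fixed extension of the preceding segment. This map has both properties.

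For each cell and each increment that occurs in the range of $\Pi$, fix a piece of an optimal plan having that increment. Two optimal plans with the same increment on a cell earn the same revenue there, since otherwise an exchange of pieces would improve one of them. Concatenating the fixed pieces therefore turns $\Pi(y)$ into an optimal plan.

*Step 2: the Poisson processes.* Let $W_1,\dots,W_J$ be independent Brownian motions on $[-2b,\infty)$ with $W_j(0)=0$. For $m\ge0$, obtain the number of points of $N_j$ in $(kmb,k(m+1)b]$ by the quantile coupling from the normalized increment of $W_j$ over $[(m-2)b,(m-1)b]$. Place these points using independent uniform variables. The $N_j$ are independent unit Poisson processes, and we run the policy on them.

Let $\mathcal G_0$ be generated by the seed, the uniform variables, and the paths $W_j$ on $[-2b,0]$. Let $\mathcal G_i$ contain in addition each $W_j$ up to time $z_j^k(t_i)$. Knowing $W_j$ up to time $a\ge0$ determines $N_j$ up to $k(a+b)$, and $z_j^k$ grows by at most $b$ in one cell. By induction, $\mathcal H_{t_{i+1}}\subset\mathcal G_i$.

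In particular, $w_{ij}=z^k_j(t_{i+1})-z^k_j(t_i)$ is $\mathcal G_i$-measurable. By induction and the Markov property, the unrevealed parts of the $W_j$ are independent Brownian motions, independent of $\mathcal G_i$. Thus
$$W_j(z_j^k(t_{i+1}))-W_j(z_j^k(t_i))=\sqrt{w_{ij}}\,G_{ij},$$
where $(G_{ij})_j$ is standard normal and independent of $\mathcal G_i$. If $w_{ij}=0$, take a new independent normal variable and include it in $\mathcal G_{i+1}$ and the later $\sigma$-fields.

*Step 3: the fluid strategy.* Let $x$ be the optimal plan that Step 1 assigns to $(z^k(t_1),\dots,z^k(t_n))$, and let $\Delta_{ij}$ be its increments. Its restriction to cell $i$ is $\mathcal G_i$-measurable.

On that cell put $e_j=\sqrt{x_j/\Delta_{ij}}$, or $e_j=\sqrt n$ if $\Delta_{ij}=0$. With an independent Brownian motion $B'$, define
$$dB_j=dB_j'+\Big(G_{ij}-\int_{t_i}^{t_{i+1}}e_j\,dB_j'\Big)e_j\,dt .$$
This replaces one standard normal coordinate of $B'_j$ by another. Let $\mathcal F_t=\mathcal G_i\vee\sigma(B(s):s\le t)$, where $t_i$ is the last grid point not exceeding $t$. Then $B$ is an $\mathcal F_t$-Brownian motion, and we have a fluid strategy with
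$$Z(t_m)=\sum_{i<m}\sum_jA_j\sqrt{\Delta_{ij}}\,G_{ij}.$$

*Step 4: the error.* Here $o(1)$ refers to $k\to\infty$ with $n$ fixed. By Step 1 and Lemma 3.1(a),
$$E\sum_i\big(\sqrt{w_{ij}}-\sqrt{\Delta_{ij}}\big)^2\le E\sum_i|w_{ij}-\Delta_{ij}|\le\frac2n+o(1).$$
So $Z(t_m)$ is within $O(n^{-1/2})+o(1)$ of $\sum_jA_jW_j(z_j^k(t_m))$ in $L^2$.

At the points $a=mb$ with $m\le n$, (2) shows that $(N_j(ka)-ka)/\sqrt k$ differs from $W_j(a-2b)-W_j(-2b)$ by $o(1)$ in $L^2$. By Doob's inequality, the oscillation of either process over a block of length $b$ has fourth moment $O(b^2)+o(1)$. The largest of $n+2$ such oscillations therefore has mean $O(n^{-1/4})+o(1)$. Hence
$$E\sup_{0\le a\le\bar\lambda}\Big|\frac{N_j(ka)-ka}{\sqrt k}-W_j(a)\Big|=O(n^{-1/4})+o(1).$$

Within a cell, $Y$ and $Z$ each change by $O(n^{-1/2})$ in $L^2$. Altogether $\sup_tE|Y(t)-Z(t)|=O(n^{-1/4})+o(1)$, and (9) follows by taking $n$ large. □

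**Proof of Lemma 4.1.** Let $\mathcal M$ be the weakly compact set of $\mathcal F_1$-measurable random vectors with values in $D(1)$. For $t\in I\cup\{0\}$, the sets
$$\big\{\mu\in\mathcal M:\ \mu(t)\in D(t),\ E[\mu\cdot Z(1)]\ge\operatorname{val}(\pi)+\epsilon/2\big\}$$
are weakly compact and have empty intersection. So finitely many of them have empty intersection. Let $s_0=0,s_1,\dots,s_{m-1}$ be any times with this property.

For $\mu\in\mathcal M$ and adapted $u_0,\dots,u_{m-1}$ taking finitely many values, consider
$$E\Big[\mu\cdot\Big(Z(1)-\sum_{i<m}u_i\Big)+\sum_{i<m}h_{s_i}(u_i)\Big].$$
If $\mu(s_i)\in D(s_i)$ for all $i$, the infimum over $u$ is $E[\mu\cdot Z(1)]$. Otherwise there are an index $i$ and a rational vector $d$ such that $\mu(s_i)\cdot d>h_{s_i}(d)$ with positive probability. Taking $u_i$ to be a large multiple of $d$ on that event shows that the infimum is $-\infty$.

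For fixed $u$, the maximum over $\mu\in\mathcal M$ is $\sum_{i\le m}E[h_{s_i}(u_i)]$, where $u_m=Z(1)-\sum_{i<m}u_i$. The minimax theorem now gives (14). □

**Proof of Lemma 5.1.** *Upper bound.* Select each request independently with probability $x_j^\circ(t)/\lambda_j(t)$, ignoring capacity. Let $R^\circ$ be the total price of the selected requests, and let $Y^\circ$ be their scaled noise at time $1$.

By (4), almost surely, for all $\mu\in D(0)$, every request with $r_j(t)>\mu\cdot A_j$ is selected and none with $r_j(t)<\mu\cdot A_j$ is. By weak duality, the hindsight revenue is at most
$$\min_{\mu\in D(0)}\Big\{k\mu\cdot C+\sum_{\text{requests}}(r_j(t)-\mu\cdot A_j)^+\Big\}=R^\circ-\sqrt k\,h_0(Y^\circ).$$
Here $E[R^\circ]=k\Phi$, and $E[h_0(Y^\circ)]\to\bar\gamma$ by (2).

*Lower bound.* Split the requests at random into two independent streams, in proportions $1-\eta$ and $\eta$. Select from the first stream with probabilities $x^\circ_j/\lambda_j$, and let $Y'$ be the resulting scaled noise. Knowing $Y'$, select from the second with probabilities $x'_j/\lambda_j$, where $x'=x[0,Y'/(\eta\sqrt k)]$. The scaled noise of this second selection has mean norm $O(\sqrt\eta)$.

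Discarding any overload costs at most $K$ per unit. By the Lipschitz property and the concavity of $\Psi$,
$$\bar V^k\ge k(1-\eta)\Phi+k\eta\,E\big[\Psi\big(x',Y'/(\eta\sqrt k)\big)\big]-O(\sqrt{\eta k}).$$
By Lemma 3.1(b) and (2),
$$\limsup_k\frac{k\Phi-\bar V^k}{\sqrt k}\le\sqrt{1-\eta}\,\bar\gamma+O(\sqrt\eta).$$
Letting $\eta\to0$ completes the proof. □

## References

[1] Akan, M., B. Ata. 2009. Bid-price controls for network revenue management: Martingale characterization of optimal bid prices. *Math. Oper. Res.* **34** 912–936.

[2] Anulova, S. V. 1980. On Markov stopping times with a given distribution for a Wiener process. *Theory Probab. Appl.* **25** 362–366.

[3] Arlotto, A., Y. Liang, M. Liu, Y. Wei. 2026. Online selection with disappearing types: Protection levels and constant optimality gaps. arXiv:2611.41294.

[4] Ata, B., M. Akan. 2015. On bid-price controls for network revenue management. *Stochastic Systems* **5** 268–323.

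[5] Atar, R., M. I. Reiman. 2012. Asymptotically optimal dynamic pricing for network revenue management. *Stochastic Systems* **2** 232–276.

[6] Brumelle, S. L., J. I. McGill. 1993. Airline seat allocation with multiple nested fare classes. *Oper. Res.* **41** 127–137.

[7] Bumpensanti, P., H. Wang. 2020. A re-solving heuristic with uniformly bounded loss for network revenue management. *Management Sci.* **66** 2993–3009.

[8] Ekström, E., S. Janson. 2016. The inverse first-passage problem and optimal stopping. *Ann. Appl. Probab.* **26** 3154–3177. Theorem numbers refer to arXiv:1508.07827.

[9] Ethier, S. N., T. G. Kurtz. 1986. *Markov Processes: Characterization and Convergence*. Wiley, New York.

[10] Fan, K. 1953. Minimax theorems. *Proc. Natl. Acad. Sci. USA* **39** 42–47.

[11] Gallego, G., G. van Ryzin. 1997. A multiproduct dynamic pricing problem and its applications to network yield management. *Oper. Res.* **45** 24–41.

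[12] Harrison, J. M. 1996. The BIGSTEP approach to flow management in stochastic processing networks. F. P. Kelly, S. Zachary, I. Ziedins, eds. *Stochastic Networks: Theory and Applications*. Oxford University Press, Oxford, 57–90.

[13] Jasin, S., S. Kumar. 2012. A re-solving heuristic with bounded revenue loss for network revenue management with customer choice. *Math. Oper. Res.* **37** 313–345.

[14] Li, G., Z. Wang, J. Zhang. 2024. Infrequent resolving algorithm for online linear programming. arXiv:2408.00465.

[15] Li, G., Z. Wang, J. Zhang. 2026. Constant regret in network revenue management with multinomial logit choice. arXiv:2612.29836.

[16] Li, M., J. Zhang. 2026. A first-order learning algorithm for online resource allocation with constant regret. arXiv:2609.05895.

[17] Reiman, M. I., Q. Wang. 2008. An asymptotically optimal policy for a quantity-based network revenue management problem. *Math. Oper. Res.* **33** 257–282.

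[18] Rockafellar, R. T., R. J.-B. Wets. 1976. Nonanticipativity and $L^1$-martingales in stochastic optimization problems. *Math. Programming Stud.* **6** 170–187.

[19] Secomandi, N. 2008. An analysis of the control-algorithm re-solving issue in inventory and revenue management. *Manufacturing Service Oper. Management* **10** 468–483.

[20] Vera, A., S. Banerjee. 2021. The Bayesian prophet: A low-regret framework for online decision making. *Management Sci.* **67** 1368–1391.

[21] Yan, C., W. Wang, L. Ying. 2024. Achieving $\tilde O(1/N)$ optimality gap in restless bandits through Gaussian approximation. arXiv:2410.15003.
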